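\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\widetilde N}
\newcommand{\ep}{\epsilon}
\newcommand{\Ro}{\mathcal R_0}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\CC}{\mathcal C}

\begin{document}

\title{When the Recovered Linger: A Sharp Threshold between Convergence
and Arbitrary Dynamics in Non-Conserving SIR Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the non-population conserving SIR (SIR-NC) model, people stop mixing
the moment their infection ends. In the classical SIR model they mix
forever. We study the models in between, on a closed network of
communities. The infectious period is exponential with rate $\gamma$, and
it is followed by a random time $L$ of harmless mixing. If every community
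satisfies $E[(\gamma L-2)e^{\gamma L}]\le 0$, then on every irreducible
network with $\Ro>1$ the infected proportions converge to a limit that does
not depend on how the outbreak was seeded. The case $L=0$ determines the
long run behavior of interacting SIR-NC communities with $\Ro>1$.

The condition is sharp for every law of $L$ whose moment generating
function is finite exactly on an open set, for example a bounded, gamma or
phase-type law. If such a law violates it, then networks of identical
communities, with suitable asymmetric contact matrices, reproduce any
inward pointing vector field on a ball of any dimension, up to rescaling
and an arbitrarily small $C^1$ error. The infected proportions can then be
periodic or chaotic with no births, reinfection or seasonality, and with
$\Ro$ arbitrarily close to $1$. The transition occurs at $L=2/\gamma$ for
constant $L$ and at $E[L]=2/(3\gamma)$ for exponential $L$.
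\end{abstract}

\section{Introduction}

\subsection{Background}

When each person makes contacts at a fixed rate, the risk of infection is
set by the proportion of infected people among those in circulation. A
model must therefore say who is in circulation. The classical SIR model
\cite{KM} counts everybody. Borkar and Manjunath \cite{BM} argued that for
a disease that kills, or that leads to isolation, the removed should not be
counted. This gives the SIR-NC model
\begin{equation}
\dot S=-\lambda\frac{SI}{S+I},\qquad
\dot I=\lambda\frac{SI}{S+I}-\gamma I,
\label{eq:nc}
\end{equation}
which goes back to Gleissner \cite{Gl}; see \cite{BO} for its stochastic
version.

For one community, \eqref{eq:nc} has an explicit solution. For two
interacting communities, it is observed in \cite{BM} that the proportions
form a cooperative system, so that almost all trajectories approach the set
of equilibria \cite{Hi}. The equilibria and their stability are left aside.
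Later in \cite{BM}, when births and natural deaths are added, the recovered
are returned to the denominator and stay there until they die.

Leaving at once and never leaving are both idealizations. People may
circulate for some time after they cease to be infectious, and then die or
withdraw. We ask how long they can stay before the simple behavior of
SIR-NC is lost. We find the exact boundary, for a wide class of laws of
this time. On one side of it the infected proportions converge on every
irreducible supercritical network. On the other side the choice of network
can produce any structurally stable dynamics.

Most earlier results on networks of communities establish stability. These
include the SIS model \cite{LY}, the SIR model with recruitment and
bilinear incidence \cite{GLS}, and, locally, the SIRS model \cite{GC}. In
the closed classical SIR network the infection dies out \cite{MSW},
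possibly after several peaks \cite{ACCF}. None of these models has a
varying denominator in the incidence. With such a denominator, Busenberg
and van den Driessche \cite{BD} excluded periodic solutions in a model of
one community. The closest results on instability come from HIV models with
recruitment. Infectivity that depends on the age of infection can
destabilize a single community \cite{TC}, and several groups can have
several endemic equilibria \cite{HCC}. We know of no earlier exact boundary
for a closed non-conserving epidemic.

Realizing arbitrary dynamics inside a population model is an idea of Smale
\cite{Sm}. Our construction follows the general plan used for neural
networks and dissipative systems \cite{FN,Va}, in which fast units compute
the vector field of a few slow ones. The difficulty here is that all
couplings must be nonnegative and that the response of a unit is dictated
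by the disease.

The next subsection defines the model. Section~\ref{sec:results} states the
two main theorems and works out their implications. They are proved in
Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:var}
gives a symmetric two-community example that does not settle, and treats a
case with births and natural deaths.

\subsection{The SIR-NC model with lingering}

There are $n$ communities and a nonnegative contact matrix
$\Lambda=(\lambda_{ij})$. In community $i$ an infection ends at rate
$\gamma_i>0$. The person then stays in circulation, immune and not
infectious, for an independent \emph{lingering time} $L_i\in[0,\infty)$.
An atom of $L_i$ at zero represents immediate death or isolation. With
$R_i$ the number who are lingering, the dynamics is
\begin{equation}
\begin{gathered}
\dot S_i=-F_iS_i,\qquad \dot I_i=F_iS_i-\gamma_iI_i,\qquad
R_i(t)=\int_0^t\gamma_iI_i(t-s)P(L_i>s)\,ds,\\
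F_i=\sum_j\lambda_{ij}y_j,\qquad y_i=\frac{I_i}{N_i},\qquad
N_i=S_i+I_i+R_i.
\end{gathered}
\label{eq:model}
\end{equation}
We call $y_i$ the \emph{prevalence}. An \emph{outbreak} is a solution with
all $S_i(0)>0$, all $I_i(0)\ge0$ and $I(0)\ne0$. Since $0\le y_i\le1$,
Picard iteration gives global existence, uniqueness and continuous
dependence on the initial data.

The choice $L_i=0$ gives the interacting communities of
\cite[Section~3.2]{BM}. The excluded value $L_i=\infty$ would give the
classical SIR network. If $P(L>s)=(\beta/\gamma)e^{-\nu s}$ with
$0<\beta\le\gamma$, then $\dot R=\beta I-\nu R$ and \eqref{eq:model} is a
system of o.d.e.s.

We drop the index when discussing one community. Let $\N=S+I$ and $u=I/\N$.
For $t<0$ put $\N(t)=\N(0)$ and $u(t)=0$. Then
$\frac{d}{dt}\N=-\gamma u\N$ and $N(t)=E\,\N(t-L)$, so that
\begin{equation}
\dot u=(1-u)(F-\gamma u),\qquad
y(t)=\frac{u(t)}{E\exp\big(\gamma\int_{t-L}^tu(s)\,ds\big)}.
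\label{eq:uy}
\end{equation}
Write $M(z)=Ee^{zL}$ and $K=\log M$. A constant force of infection $F$
produces in the long run the prevalence
\begin{equation}
\psi(F)=\frac{F\wedge\gamma}{\gamma\,M(F\wedge\gamma)}.
\label{eq:psi}
\end{equation}

Let $\Gamma=\mathrm{diag}(\gamma_i)$ and let $\Ro$ be the spectral radius
of $\Lambda\Gamma^{-1}$. We always assume that $\Lambda$ is irreducible.
Take a positive vector $\ell$ with $\ell^T\Lambda=\Ro\ell^T\Gamma$, and set
$Z=-\sum_i\ell_i\log(1-u_i)\ge0$. By \eqref{eq:uy},
\begin{equation}
\dot Z=\sum_i\ell_i\gamma_i(\Ro y_i-u_i).
\label{eq:Z}
\end{equation}
If $\Ro<1$, then $y_i\le u_i$ and \eqref{eq:Z} show that the Lipschitz
functions $u_i$ are integrable, so $y(t)\to0$ whatever the laws of the
$L_i$. Our interest is in $\Ro>1$.

\section{Analysis of the model}

\subsection{The threshold and its implications}
\label{sec:results}

The dividing condition is
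\begin{equation}
E\big[(\gamma L-2)e^{\gamma L}\big]\le0. \tag{$\dagger$}
\end{equation}
The integrand is bounded below, so $(\dagger)$ says that $M(\gamma)$ and
the left derivative $M'(\gamma)$ are finite and that
$\gamma K'(\gamma)\le2$.

\begin{theorem}
\label{thm:order}
Suppose that every pair $(\gamma_i,L_i)$ satisfies $(\dagger)$, that
$\Lambda$ is irreducible and that $\Ro>1$. Then the equations
\begin{equation}
y_i=\psi_i\big((\Lambda y)_i\big),\qquad 1\le i\le n,
\label{eq:balance}
\end{equation}
have exactly one solution $y^*$ with positive entries. For every outbreak,
\[
y(t)\to y^*,\qquad
\frac1t\log N_i(t)\to-\min\{(\Lambda y^*)_i,\gamma_i\}.
\]
\end{theorem}

Call $L$ \emph{regular} if the set $\{z:M(z)<\infty\}$ is open. Let $\BB$
be the closed unit ball of $\RR^d$. A vector field $V$ on $\BB$ is
\emph{inward} if $\xi\cdot V(\xi)<0$ whenever $|\xi|=1$.

\begin{theorem}
\label{thm:universal}
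Suppose that $L$ is regular and that $(\gamma,L)$ violates $(\dagger)$. Let
$d\ge1$, let $V$ be an inward $C^1$ vector field on $\BB$, and let
$0<\alpha<1$. Then there are
\begin{itemize}
\item a network of $n\ge d$ communities, all with parameters $(\gamma,L)$,
with $\Lambda$ irreducible and $1<\Ro<1+\alpha$,
\item an inward vector field $W$ with $\|W-V\|_{C^1(\BB)}<\alpha$, and
constants $\ep,c_0,c_1,c_2>0$,
\end{itemize}
with the following properties. Put
$\zeta(t)=\big((u_i(t)-c_0)/c_1\big)_{i\le d}$, and fix any initial values
$u_j(0)\in[0,\frac12]$ for $j>d$.
\begin{enumerate}
\item For every outbreak with $|\zeta(0)|\le1-\alpha$ there is a solution
of $\dot\xi=\ep W(\xi)$ in $\BB$ such that
\begin{equation}
|\zeta(t)-\xi(t)|\le\alpha e^{-c_2t},\qquad
\max_{i\le d}|y_i(t)-u_i(t)|\le\alpha c_1\qquad(t\ge0).
\label{eq:shadow}
\end{equation}
\item For every solution of $\dot\xi=\ep W(\xi)$ in $\BB$ there is an
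outbreak such that \eqref{eq:shadow} holds.
\end{enumerate}
\end{theorem}

The estimate \eqref{eq:shadow} holds for all time. Hyperbolic attractors
persist under $C^1$ perturbation \cite{KH}. Hence we can obtain any finite
number of coexisting stable cycles, or a chaotic attractor such as a
suspended solenoid, each followed by an open set of outbreaks. If $y$
converges, then so does $F$, and by \eqref{eq:uy} so does $u$. A stable
cycle therefore gives the following.

\begin{corollary}
Let $L$ be regular. The prevalence converges for every outbreak on every
irreducible network of $(\gamma,L)$ communities with $\Ro>1$ if and only if
$(\dagger)$ holds.
\end{corollary}

Table~\ref{tab} evaluates the condition. Its last line has a consequence
for control. In \cite{BM}, testing and quarantine act by raising $\gamma$.
With $\beta$ and $\nu$ fixed, a large enough increase takes a community out
of the range where convergence is guaranteed.

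\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Law of $L$ & $(\dagger)$ holds if and only if\\ \hline
$L=0$ (SIR-NC) & always\\
constant & $\gamma L\le2$\\
exponential & $\gamma E[L]\le2/3$\\
gamma with shape $k$ & $\gamma E[L]\le2k/(k+2)$\\
$\dot R=\beta I-\nu R$ &
$\nu\ge\gamma+\frac14\big(\sqrt{\beta^2+8\beta\gamma}-\beta\big)$\\ \hline
\end{tabular}
\caption{The threshold for some regular laws.}
\label{tab}
\end{table}

For SIR-NC itself, \eqref{eq:balance} reads
$y=\min\{\mathbf 1,\Gamma^{-1}\Lambda y\}$. This map is monotone, so $y^*$
is the largest vector with $0\le y\le\mathbf 1$ and $\Gamma y\le\Lambda y$.
It can be found by a linear program. For the two communities $a,b$ of
\cite{BM}, with $\Ro>1$, this gives
\[
y_a^*=\min\Big\{1,\frac{\lambda_{ab}}{(\gamma_a-\lambda_a)^+}\Big\},\qquad
y_b^*=\min\Big\{1,\frac{\lambda_{ba}}{(\gamma_b-\lambda_b)^+}\Big\},
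\]
where division by zero gives $\infty$. The two populations decay at the
rates $\gamma_ay_a^*$ and $\gamma_by_b^*$.

\medskip\noindent\textbf{Remark} The constant $2$ comes from the identity
\begin{equation}
\frac{d\log\psi}{d\log F}=1-FK'(F),\qquad 0<F<\gamma.
\label{eq:elastic}
\end{equation}
A stronger force of infection leaves a larger share of lingering people,
who dilute the infected. Condition $(\dagger)$ keeps \eqref{eq:elastic}
from falling below $-1$. Once it does fall below $-1$, a community can both
invert and amplify a small change in its input.

\subsection{Proof of Theorem~\ref{thm:order}}
\label{sec:proof1}

The main step is to show that, under $(\dagger)$, a community cannot
amplify the relative oscillation of any input, however that input varies in
time.

\begin{lemma}
\label{lem:key}
Let $(u,y)$ satisfy \eqref{eq:uy} with $\gamma=1$, $0\le u(0)<1$ and $F$
bounded, continuous and nonnegative. Assume $(\dagger)$. Suppose that
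$a\le\liminf F$ and $\limsup F\le b$, where $0<a<b$ and $a<1$. Put
$c=\min\{1,2ab/(a+b)\}$. Then
\[
a\le M(c)\liminf y\le M(c)\limsup y\le b,
\]
and the last inequality is strict unless $L=0$ a.s.
\end{lemma}

\begin{proof}
The function $-\log(1-u)$ has derivative $F-u$. Hence $\liminf u\ge a$ and
$\limsup u\le b$. Take $t_k\to\infty$ such that $y(t_k)$ converges. Since
$u$ is Lipschitz, we may assume that $u(t_k-s)\to U(s)$ locally uniformly
in $s\ge0$. Put $v=U(0)\in[a,b]$ and
\[
m(s)=\exp\int_0^sU=\lim_k\frac{\N(t_k-s)}{\N(t_k)}.
\]
The ratios are at most $e^s$ and $M(1)<\infty$, so $y(t_k)\to v/Em(L)$.

For any constant $z$ we have
$\frac{d}{dt}\big[e^t(I-z\N)\big]=e^tS(F-z)$. Integrate this over
$[t_k-s,t_k]$ with $z<a$ or $z>b$, divide by $\N(t_k)$, and pass to the
limit, first in $k$ and then in $z$. Together with $a\le U\le b$ this gives
\begin{equation}
0\le m'-am\le(v-a)e^s,\qquad 0\le bm-m'\le(b-v)e^s.
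\label{eq:four}
\end{equation}
Since $a<c<b$, we can write $c=\theta b+(1-\theta)a$ with $0<\theta<1$.
Then $m'-cm=(1-\theta)(m'-am)-\theta(bm-m')$, and so
\begin{equation}
-\theta(b-v)e^s\le m'-cm\le(1-\theta)(v-a)e^s.
\label{eq:two}
\end{equation}
With $D=E\int_0^Le^{c(L-s)}e^s\,ds$, integration yields
\begin{equation}
M(c)-\theta(b-v)D\le Em(L)\le M(c)+(1-\theta)(v-a)D.
\label{eq:Em}
\end{equation}

We claim that $D\le2M(c)/c$. If $c=1$, then $D=M'(1)$ and this is
$(\dagger)$. If $c<1$, then $D=(M(1)-M(c))/(1-c)$. By convexity $K'\le2$ on
$[0,1]$. The inequality $e^{2g}\le(1+g)/(1-g)$ with $g=1-c$ gives
$M(1)/M(c)\le(2-c)/c$, which proves the claim.

The inequality $c\le2ab/(a+b)$ is equivalent to $2\theta/c\le1/b$. The left
half of \eqref{eq:Em} therefore gives $Em(L)\ge M(c)v/b$. If $c<1$, then
$1-\theta=b/(a+b)$ and $2(1-\theta)/c=1/a$, so the right half gives
$Em(L)\le M(c)v/a$. If $c=1$, the same bound follows from $m(s)\le e^s$ and
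$v\ge a$. Thus $a\le M(c)\lim y(t_k)\le b$.

Finally, suppose that the left half of \eqref{eq:two} is an equality on
some interval $[0,s_0]$ with $s_0>0$. Then $m'=am$ and $bm-m'=(b-v)e^s$
there. This forces $v=a$ and $e^{as}=e^s$, which is impossible. So the left
half of \eqref{eq:Em} is strict if $P(L>0)>0$.
\end{proof}

\begin{lemma}
\label{lem:persist}
Under the hypotheses of Theorem~\ref{thm:order}, $\liminf y_i>0$ for all
$i$.
\end{lemma}

\begin{proof}
Choose $\delta_0,\tau>0$ such that
$M_i(\gamma_i\delta_0)+E[e^{\gamma_iL_i};L_i>\tau]\le\Ro$ for all $i$. Put
$z_0=\delta_0\min_i\ell_i$. If $Z\le z_0$ throughout $[t-\tau,t]$, then all
$u_i\le\delta_0$ there. By \eqref{eq:uy} we get $\Ro y_i(t)\ge u_i(t)$, and
so $\dot Z(t)\ge0$. At all times $\dot Z\ge-\bar\gamma Z$, where
$\bar\gamma=\max_i\gamma_i$. During a stay below $z_0$, the function $Z$
can decrease only in the first $\tau$ units of time. Hence
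$Z(t)\ge e^{-\bar\gamma\tau}\min\{z_0,Z(0)\}$, and $\max_iu_i(t)$ is
bounded away from zero.

Next, $y_j\ge u_j/M_j(\gamma_j)$ and $F$ is bounded. So
$\dot u_i\ge\sum_j\lambda_{ij}u_j/M_j(\gamma_j)-Cu_i$ for some $C$. The
matrix $B$ of this linear system is irreducible and nonnegative off the
diagonal. Thus $u(t+1)\ge e^Bu(t)$, and all entries of $e^B$ are positive.
\end{proof}

We can now prove the theorem. Let $\underline y_i=\liminf y_i>0$,
$\overline y_i=\limsup y_i$ and $q=\max_i\overline y_i/\underline y_i$.
Suppose that $q>1$, and let $i$ attain the maximum. Put
$a_i=(\Lambda\underline y)_i$ and $b_i=(\Lambda\overline y)_i$. If
$a_i=b_i$ or $a_i\ge\gamma_i$, then $u_i$ converges, and so does $y_i$ by
dominated convergence. This contradicts $q>1$. So Lemma~\ref{lem:key}
applies after rescaling time, and
\[
q=\overline y_i/\underline y_i\le b_i/a_i\le q.
\]
Equality in the first step forces $L_i=0$ and $\gamma_i\overline y_i=b_i$.
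Equality in the second forces every $j$ with $\lambda_{ij}>0$ to attain the
maximum too. By irreducibility all indices attain it. Then
$\Lambda\overline y=\Gamma\overline y$, so $\Ro=1$, a contradiction.

Hence $y(t)$ converges to a positive vector $y^*$. By \eqref{eq:uy},
$\gamma_iu_i\to(\Lambda y^*)_i\wedge\gamma_i$ and $y^*$ solves
\eqref{eq:balance}. The decay rate follows from
$1\le N_i/\N_i\le M_i(\gamma_i)$.

For uniqueness, \eqref{eq:elastic} and $(\dagger)$ give
$|\log(\psi_i(F)/\psi_i(F'))|\le|\log(F/F')|$. For $F\ne F'$, equality
requires $L_i=0$ and $F,F'\le\gamma_i$. Let $y\ne y'$ be positive
solutions, and let $i$ maximize $|\log(y_i/y_i')|$. As above, we get
$\gamma_iy_i=(\Lambda y)_i$, and every $j$ with $\lambda_{ij}>0$ is also a
maximizer. Again $\Ro=1$, a contradiction. \hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:universal}}
\label{sec:proof2}

We first show that communities at rest can compute any function with values
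near $1$. We then prove a reduction lemma for slow systems with memory, and
finally assemble the network.

Rescale time so that $\gamma=1$, and let
$\omega=\min\{1,\sup\{z:M(z)<\infty\}\}>0$. Below $\omega$ the function
$\psi(z)=z/M(z)$ is analytic. There is $F_0\in(0,\omega)$ with
\begin{equation}
\mu:=1-F_0K'(F_0)<-1.
\label{eq:mu}
\end{equation}
Indeed, if $M(1)<\infty$, then $K$ is smooth near $1$ and $K'(1)>2$.
Otherwise regularity gives $K(z)\to\infty$ as $z\uparrow\omega$, and hence
$K'(z)\to\infty$.

\subsubsection*{What communities at rest can compute}

Let $Q=[\frac12,\frac32]^d$. Let $\CC$ be the smallest set of functions on
$Q$ that contains the coordinates $x_1,\dots,x_d$ and is closed under sums,
positive multiples, and $f\mapsto\psi\circ f$ whenever $\max f<\omega$. Its
members are smooth and positive. Its closure $\overline\CC$ in $C^1(Q)$ is
closed under the same operations.

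\begin{lemma}
\label{lem:dense}
There is an open interval $J\ni1$ such that every $f\in C^1(Q)$ with values
in $J$ belongs to $\overline\CC$.
\end{lemma}

\begin{proof}
For $0<c<\omega$ let $H_c(z)=\psi(cz)/\psi(c)$. Then $H_c(1)=1$ and
$H_c'(1)=1-cK'(c)$. For small $c$, the map $H_c$ is increasing on $(0,1]$,
satisfies $H_c(z)>z$ on $(0,1)$, and has $0<H_c'(1)<1$. Its iterates
applied to $x_1/2$ converge to $1$ in $C^1(Q)$. Hence $1\in\overline\CC$.

Let $\mathcal H$ be the set of $h\in C^1(Q)$ for which there are
$f_\sigma\in\overline\CC$ with
\begin{equation}
f_\sigma=1+\sigma h+o(\sigma)\quad\text{in }C^1(Q)\text{ as }
\sigma\downarrow0.
\label{eq:tangent}
\end{equation}
This is the tangent cone at $1$ to the convex set $\overline\CC$. It is a
closed convex cone, and it contains $\overline\CC$. Put $H=H_{F_0}$.
Applying $H$ to \eqref{eq:tangent} shows that $\mu h\in\mathcal H$. Since
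$\mu<0$, the cone $\mathcal H$ is a linear subspace.

We show that $\mathcal H=C^1(Q)$, by the differentiation argument of
\cite{LLPS}. We have $\psi(0)=0$ and $\psi''(0)=-2E[L]\ne0$. Either $\psi$
is not a polynomial, or its iterates are polynomials of unbounded degree.
In both cases there are arbitrarily large $k$ for which some iterate $g$ of
$\psi$ has $g^{(k)}(0)\ne0$. Let $f=1+\sum_it_ix_i$ with $t_i\ge0$. For
small $r>0$, the function $g(rf)$ lies in $\mathcal H$ and is a convergent
power series in $r$ with coefficients in $C^1(Q)$. All these coefficients
lie in the closed subspace $\mathcal H$, so $f^k\in\mathcal H$. Varying the
$t_i$ gives every monomial of degree at most $k$. Polynomials are dense in
$C^1(Q)$, so $\mathcal H=C^1(Q)$.

It remains to amplify \eqref{eq:tangent}, and here we use $|\mu|>1$. By
Koenigs' theorem \cite[Theorem~8.2]{Mi}, an analytic map is analytically
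conjugate to its linear part near a fixed point whose multiplier has
modulus other than $0$ or $1$. So there are an open interval $J$ with
$1\in J\subset(0,\omega/F_0)$ and an analytic diffeomorphism
$\Theta:J\to(-r_0,r_0)$, with $\Theta(1)=0$ and $\Theta'(1)=1$, such that
\[
H(z)=\Theta^{-1}(\mu\Theta(z))\quad\text{whenever }|\mu\Theta(z)|<r_0.
\]
Given $f$ with values in $J$, take $h=\Theta\circ f$ and $\sigma=\mu^{-2k}$
in \eqref{eq:tangent}. Then $\sigma^{-1}\Theta\circ f_\sigma\to h$ in
$C^1(Q)$ as $k\to\infty$, and $\max|h|<r_0$. For large $k$, the functions
$H^j\circ f_\sigma$ with $j\le2k$ thus take values in $J$ and belong to
$\overline\CC$. The last of them is
$\Theta^{-1}(\sigma^{-1}\Theta\circ f_\sigma)$, which tends to $f$.
\end{proof}

\subsubsection*{Slow systems with fading memory}

For $\eta>0$ let $X$ be the Banach space of continuous
$\phi:[0,\infty)\to\RR^d$ with $e^{-\eta s}\phi(s)\to0$, normed by
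$\|\phi\|=\sup_se^{-\eta s}|\phi(s)|$. We identify $\RR^d$ with the
constant functions. The history of a path $x$ is $x_t(s)=x(t-s)$. A map $G$
on $X$ is \emph{tame with bound $C_0$} if it is Fr\'echet differentiable
and $|G|$, $\|DG\|$ and the Lipschitz constant of $DG$ are at most $C_0$.

The next lemma is a version of the reduction of equations with small delay
due to Ryabov and Driver; see \cite{Ch}. We prove the form that we need.

\begin{lemma}
\label{lem:slow}
Given $C_0$ and $\eta$, there is $C$ such that the following holds for all
small $\ep$. If $G:X\to\RR^d$ is tame with bound $C_0$, there is a vector
field $\widehat W$ with $\|\widehat W-G|_{\RR^d}\|_{C^1}\le C\ep$ and the
following property. Let $x$ be continuous, constant for $t\le0$, and $C^1$
for $t\ge0$ with
\begin{equation}
|\dot x(t)-\ep G(x_t)|\le C_0\ep e^{-\eta t}.
\label{eq:approx}
\end{equation}
Then some solution of $\dot z=\ep\widehat W(z)$ satisfies
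$|x(t)-z(t)|\le C\ep e^{-\eta t/4}$ for $t\ge0$. The point $z(0)$ depends
continuously on $x$, for pointwise convergence.
\end{lemma}

\begin{proof}
Assume $8\ep C_0\le\eta$. Let $\mathcal W$ be the set of vector fields $W$
on $\RR^d$ with $|W|,|DW|\le C_0$ and $\mathrm{Lip}(DW)\le2C_0$. It is
complete in the supremum norm. Let $\phi_p^W$ solve $\phi'=-\ep W(\phi)$,
$\phi(0)=p$. Gronwall's inequality gives
\begin{gather*}
|D_p\phi_p^W(s)|\le e^{\ep C_0s},\qquad
|D_p\phi_p^W(s)-\mathrm{Id}|\le\ep C_0se^{\ep C_0s},\\
\mathrm{Lip}_p\,D_p\phi_p^W(s)\le2\ep C_0se^{2\ep C_0s},\qquad
|\phi_p^W(s)-\phi_p^{W'}(s)|\le\ep se^{\ep C_0s}\|W-W'\|_\infty.
\end{gather*}
Thus the derivative of $p\mapsto\phi_p^W\in X$ has norm at most $1$ and
Lipschitz constant $O(\ep)$, and this map is within $O(\ep)$ of the
inclusion $\RR^d\subset X$ in $C^1$. For small $\ep$, the operator that
sends $W$ to $p\mapsto G(\phi_p^W)$ is therefore a contraction of
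$\mathcal W$. Its fixed point $\widehat W$ satisfies the stated $C^1$
bound. Write $\phi_p=\phi_p^{\widehat W}$.

Let $e(t)=\dot x(t)-\ep\widehat W(x(t))$ and
$e^*(t)=\sup_{r\le t}e^{\eta r/2}|e(r)|$. For $t<0$ we have
$|e(t)|\le C_0\ep$. By Gronwall's inequality,
\[
|x(t-s)-\phi_{x(t)}(s)|\le e^{\ep C_0s}\int_0^s|e(t-r)|\,dr,
\]
so $\|x_t-\phi_{x(t)}\|\le(2/\eta)e^*(t)e^{-\eta t/2}$. Since
$\widehat W(x(t))=G(\phi_{x(t)})$, \eqref{eq:approx} gives
$e^*(t)\le C\ep e^*(t)+C_0\ep$. Hence $|e(t)|\le C\ep e^{-\eta t/2}$.

Now follow the flow back to time zero by setting $p(t)=\phi_{x(t)}(t)$.
Then $\dot p(t)=D_p\phi_{x(t)}(t)\,e(t)$, which is
$O(\ep e^{(\ep C_0-\eta/2)t})$. So $p(t)$ converges, uniformly in $x$, and
its limit depends continuously on $x$. Take this limit as $z(0)$. Then
$|x(t)-z(t)|\le e^{\ep C_0t}|p(t)-z(0)|\le C\ep e^{-\eta t/4}$.
\end{proof}

\subsubsection*{The network}

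Decrease $\alpha$ so that every field within $\alpha$ of $V$ is inward.
Extend $\xi+V(\xi)$ to a compactly supported $C^1$ map $\widetilde V$ on
$\RR^d$. Choose $\rho\in(0,\frac18)$ so small that the components of
$\mathbf 1+\rho\widetilde V((x-\mathbf 1)/\rho)$ take values in
$J\cap(\frac78,\frac98)$. By Lemma~\ref{lem:dense} there are
$\Phi_1,\dots,\Phi_d\in\CC$ with
\begin{equation}
\max_Q|\Phi_i-1|<\tfrac14,\qquad
\big\|\rho^{-1}(\Phi-\mathrm{Id})(\mathbf 1+\rho\,\cdot)-V\big\|_{C^1(\BB)}
<\tfrac\alpha2.
\label{eq:Phi}
\end{equation}
Put $Y_i=x_i$ for $i\le d$, and list as $Y_{d+1},\dots,Y_n$ the successive
applications of $\psi$ used to build $\Phi$. There is then a nonnegative
matrix $A=(a_{jk})$ such that
\[
\Phi_i=\sum_ka_{ik}Y_k\quad(i\le d),\qquad
Y_j=\psi(F_j^0),\quad F_j^0=\sum_{k<j}a_{jk}Y_k\quad(j>d),
\]
with $a_{jk}=0$ for $k\ge j>d$ and $0<F_j^0<\omega$ on $Q$. Discard unused
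$Y_j$ with $j>d$, and add a small multiple of $\sum_kx_k$ to each $\Phi_i$.
This preserves \eqref{eq:Phi} and makes $A$ irreducible.

From now on only $\ep$ varies, and all constants are independent of it. Put
$\delta=\ep^2$. Write $\tilde y_i=y_i/\delta$ for $i\le d$ and
$\tilde y_j=y_j$ for $j>d$. Define the irreducible matrix $\Lambda$ by
\[
F_i=\delta\big[(1-\ep)\tilde y_i+\ep(A\tilde y)_i\big]\quad(i\le d),\qquad
F_j=(A\tilde y)_j\quad(j>d).
\]
After a diagonal conjugation, $\Lambda$ tends as $\ep\to0$ to a triangular
matrix with diagonal entries $1$ and $0$. Hence $\Ro\to1$. With
$x_i(t)=u_i(t)/\delta$, equation \eqref{eq:uy} for $i\le d$ becomes
\begin{equation}
\dot x_i=\ep(1-\delta x_i)
\big[(A\tilde y)_i-\tilde y_i-\ep^{-1}(x_i-\tilde y_i)\big].
\label{eq:slow}
\end{equation}

For the other communities we use an explicit formula. Let $T$ be
exponential with mean $1$ and independent of $L$. For $t<0$ put $F_j=0$ and
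$S_j=S_j(0)$. Solving \eqref{eq:model} gives
$I_j(t)=ES_j(t-T)-S_j(t)+I_j(0)P(T>t)$ and
$N_j(t)=ES_j(t-T-L)+I_j(0)P(T+L>t)$. Therefore
\begin{equation}
y_j(t)=\frac{E\exp\big(\int_{t-T}^tF_j\big)-1+r_T(t)}
{E\exp\big(\int_{t-T-L}^tF_j\big)+r_{T+L}(t)},\qquad
r_\tau(t)=\frac{I_j(0)P(\tau>t)}{S_j(t)}.
\label{eq:explicit}
\end{equation}

\subsubsection*{Eliminating the fast communities}

Fix $0<F_-<F_+<\omega$ with $F_-<F_j^0<F_+$ on $Q$ for all $j>d$. Fix
$\eta>0$ with $F_++3\eta<\omega$. For $\tau\in\{T,L,T+L\}$ and a tame
$\mathcal F:X\to[0,F_++\eta]$, define
\[
\mathcal E_\tau[\mathcal F](\phi)
=E\exp\int_0^\tau\mathcal F\big(\phi(s+\cdot)\big)\,ds\ \ge1.
\]
The shift by $s$ has norm at most $e^{\eta s}$ on $X$. For a fixed value of
$\tau$, the exponential is therefore tame with bound
$Ce^{(F_++3\eta)\tau}$. This bound has finite expectation, so
$\mathcal E_\tau[\mathcal F]$ is tame.

Take smooth compactly supported functions $\chi_0:\RR\to[0,2]$ and
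$\chi:\RR\to[0,F_++\eta]$ that equal the identity on $[\frac12,\frac32]$
and on $[F_-,F_+]$ respectively. Assume $2\delta\le F_+$. For $i\le d<j$
define, recursively, the functionals
\begin{gather*}
\hat x_i(\phi)=\chi_0(\phi_i(0)),\qquad
\hat y_i=\frac{\hat x_i}{\mathcal E_L[\delta\hat x_i]},\qquad
\hat F_j=\sum_{k<j}a_{jk}\hat y_k,\qquad
\hat y_j=\frac{\mathcal E_T[\chi(\hat F_j)]-1}
{\mathcal E_{T+L}[\chi(\hat F_j)]},\\
G_i=(1-\delta\hat x_i)
\big[(A\hat y)_i-\hat y_i-\ep^{-1}(\hat x_i-\hat y_i)\big].
\end{gather*}
Here $\hat x_i-\hat y_i$ is tame with bound $O(\delta)$. So all these
functionals are tame with a bound independent of $\ep$. For a constant
$F<\omega$ we have $(Ee^{FT}-1)/Ee^{F(T+L)}=\psi(F)$. On constant
histories, induction on $j$ thus gives
\begin{equation}
\hat F_j=F_j^0+O(\delta),\qquad G=\Phi-\mathrm{Id}+O(\ep)
\qquad\text{in }C^1(Q).
\label{eq:static}
\end{equation}

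Consider an outbreak with $|x_i(0)-1|\le\frac14$ for $i\le d$ and
$I_j(0)\le S_j(0)$ for $j>d$. Extend $x$ by $x(t)=x(0)$ for $t<0$. We work
up to the first exit time of $x$ from $Q$. By \eqref{eq:uy},
$x_i-\tilde y_i=O(\delta)$, so \eqref{eq:slow} gives $\dot x=O(\ep)$ and
$\|x_t-x(t)\|=O(\ep)$. By \eqref{eq:static},
$\hat F_j(x_t)\in[F_-,F_+]$. The functions $\chi_0$ and $\chi$ therefore
act as the identity along these histories. We claim that, for $t\ge0$,
\begin{equation}
|\tilde y_i(t)-\hat y_i(x_t)|\le C\delta e^{-\eta t}\quad(i\le d),\qquad
|y_j(t)-\hat y_j(x_t)|\le Ce^{-\eta t}\quad(j>d).
\label{eq:forget}
\end{equation}
For $i\le d$, the exponents in $\tilde y_i$ and $\hat y_i$ are at most
$2\delta L$ and differ by at most $2\delta(L-t)^+$. This gives the first
bound. For $j>d$, assume the bounds for all smaller indices. Then
$|F_j(s)-\hat F_j(x_s)|\le Ce^{-\eta s}$ for all $s\le t$, trivially so for
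$s<0$. The integrals of $F_j(s)$ and of $\hat F_j(x_s)$ over $[t-\tau,t]$
are both at most $F_+\tau+C$, and they differ by at most
$Ce^{\eta\tau}e^{-\eta t}$. The expectations of their exponentials thus
differ by $O(e^{-\eta t})$. Also
$r_\tau(t)\le Ce^{F_+t}P(\tau>t)=O(e^{-\eta t})$. Now \eqref{eq:explicit}
proves \eqref{eq:forget}.

Equations \eqref{eq:slow} and \eqref{eq:forget} give \eqref{eq:approx},
with $C_0$ independent of $\ep$ and of the outbreak. By \eqref{eq:static},
\[
\dot x=\ep\big(\Phi(x)-x\big)+O\big(\ep^2+\ep e^{-\eta t}\big).
\]
Since $|\Phi_i-1|<\frac14$, variation of constants gives
$|x_i(t)-1|\le\frac14+O(\ep)$. For small $\ep$, the path $x$ never leaves
$Q$, and all the estimates hold for all time.

\subsubsection*{Completion of the proof}

Apply Lemma~\ref{lem:slow}, and set
\[
W(\xi)=\rho^{-1}\widehat W(\mathbf 1+\rho\xi),\quad
\xi=(z-\mathbf 1)/\rho,\quad c_0=\delta,\quad c_1=\rho\delta,\quad
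c_2=\eta/4.
\]
For small $\ep$, \eqref{eq:Phi} and \eqref{eq:static} give
$\|W-V\|_{C^1(\BB)}<\alpha$. The lemma and the bound $u_i-y_i=O(\delta^2)$
give \eqref{eq:shadow}. If $|\zeta(0)|\le1-\alpha$, then $\xi(0)\in\BB$,
and $\xi$ stays there because $W$ is inward. This proves the first
assertion.

The map $\pi:x(0)\mapsto z(0)$ is continuous on the cube
$[\frac34,\frac54]^d$ and moves points by $O(\ep)$. For
$p\in\mathbf 1+\rho\BB$, the map $x\mapsto x-\pi(x)+p$ sends this cube into
itself. By Brouwer's theorem, $\pi(x)=p$ for some $x$. This proves the
second assertion.

Lastly, along these outbreaks $u_1\ge\delta/2$, so $u_1-y_1$ is bounded
away from zero for $t\ge1$. If $\Ro\le1$, then \eqref{eq:Z} would drive $Z$
below zero. Hence $1<\Ro<1+\alpha$ for small $\ep$. \hfill$\qed$

\section{Further Variations}
\label{sec:var}

\subsection{Two symmetric communities}

The networks of Theorem~\ref{thm:universal} may be large, and their contact
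rates are very unequal. Further from the threshold, two identical
communities already fail to settle. We use the o.d.e.\ form
$\dot R=\gamma I-\nu R$, and here we allow $R(0)>0$.

\begin{theorem}
Let $0<\nu<\gamma$, $\lambda_{11}=\lambda_{22}=0$ and
$\lambda_{12}=\lambda_{21}=\Ro\gamma$. If $\Ro$ is large enough, then for
Lebesgue almost every positive initial state the prevalence has no limit.
\end{theorem}

\begin{proof}
Rescale time so that $\nu=1<\gamma$. With $m_i=\N_i/N_i$ and
$\{i,j\}=\{1,2\}$,
\[
\dot u_i=(1-u_i)(F_i-\gamma u_i),\qquad
\dot m_i=m_i(1-m_i-\gamma u_i),\qquad F_i=\Ro\gamma u_jm_j.
\]
Suppose that $y$ converges, and let $f_i=\lim F_i$. Then
$\gamma u_i\to f_i\wedge\gamma$ and $m_i\to(1-f_i)^+$, so
$f_j=\Ro f_i(1-f_i)^+$. If one $f_i$ vanishes, then both do. In that case
$Z\to0$ and $m_i\to1$, while \eqref{eq:Z} makes $Z$ eventually increasing,
which is impossible. So $(f_1,f_2)\in(0,1)^2$ is the positive fixed point
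or the $2$-cycle of the logistic map. The state therefore converges to one
of three interior equilibria.

Put $s_i=1-f_i$ and $g_i=\gamma-f_i$. In the logarithms of $u_i$ and $m_i$,
the linearization is
$\dot U_i=g_i(U_j+P_j-U_i)$, $\dot P_i=-s_iP_i-f_iU_i$. Its characteristic
polynomial is
\begin{equation}
\prod_{i=1,2}(z+g_i)(z+s_i)-\prod_{i=1,2}g_i(z+2s_i-1).
\label{eq:char}
\end{equation}
At the symmetric equilibrium $s_i=1/\Ro$. For $\Ro>3$, \eqref{eq:char} is
negative at $z=0$, so it has a positive root. At the other two equilibria,
$s_1+s_2=1-1/\Ro$ and $s_1s_2=1/\Ro^2$. As $\Ro\to\infty$,
\eqref{eq:char} tends to
\[
(z+1)\big[z^3+(2\gamma-1)z^2+\gamma(\gamma-1)\big].
\]
The cubic has a root below $-(2\gamma-1)$, so its other two roots have a
positive sum. For large $\Ro$, each of the three equilibria thus has an
eigenvalue with positive real part. By the center-stable manifold theorem
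\cite{Sh}, the points that converge to such an equilibrium lie in countably
many submanifolds of positive codimension. They form a null set.
\end{proof}

\subsubsection{Numerical Example}

Take $\gamma=10\nu$ and $\Ro=10$. At the asymmetric equilibria,
\eqref{eq:char} is
\[
z^4+19.8z^3+17.02z^2+98.21z+68.6147.
\]
Its third Hurwitz determinant is
$19.8\cdot17.02\cdot98.21-98.21^2-19.8^2\cdot68.6147<0$. So it has a root
with positive real part, and the conclusion of the theorem holds for these
values.

\subsection{Births and natural deaths}

Give each community the demography of \cite[Section~3.3]{BM}, in the case
where only the susceptible reproduce:
\[
\dot S=-FS+\kappa S,\qquad \dot I=FS-(\gamma+\nu_1)I,\qquad
\dot R=\beta I-\nu_2R.
\]
Here $\kappa,\nu_1,\nu_2\ge0$, $\kappa+\nu_2>0$, $0<\beta\le\gamma$ and
$R(0)=0$. Multiplying $S$, $I$ and $R$ by $e^{-\kappa t}$ leaves the
prevalence unchanged. It gives \eqref{eq:model} with the rates
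$\gamma'=\gamma+\nu_1+\kappa$ and $\nu'=\nu_2+\kappa$. By
Table~\ref{tab}, the prevalence converges as in Theorem~\ref{thm:order} if
\[
\nu_2\ge\gamma+\nu_1+\tfrac14\Big(\sqrt{\beta^2+8\beta\gamma'}-\beta\Big),
\]
and Theorem~\ref{thm:universal} applies otherwise. In particular, it
applies whenever $\nu_2\le\gamma$.

In the networks of Theorem~\ref{thm:universal}, the long run average of
each $F_i$ is at most $F_+<\nu'$. If $\nu_2=0$, every community therefore
grows exponentially. So the periodic and chaotic regimes do not require a
population that is dying out.

\section{Discussion and Conclusions}

The SIR-NC assumption that the removed leave circulation at once can be
relaxed by a definite amount. Under $(\dagger)$, every irreducible network
with $\Ro>1$ has a single limiting prevalence, given by the
finite-dimensional equations \eqref{eq:balance}. For regular laws that
violate $(\dagger)$, the contact matrix alone can produce any structurally
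stable dynamics, and $\Ro$ gives no warning of it. Classical SIR and SIR-NC
are both well behaved, but this does not carry over to the models between
them.

Three questions remain open. Theorem~\ref{thm:universal} uses asymmetric
matrices and realizes the dynamics slowly and at low prevalence; we do not
know whether it holds for symmetric matrices. We have not treated births
from the infected or the recovered. Finally, the constant $2$ depends on
the infectious period being exponential, and the threshold for other
infectious periods is unknown.

\end{document}
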